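\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathbf{Ent}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\slshape Gentil's logarithmic Sobolev inequality\\
from a substitution in one variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Gentil's modified logarithmic
Sobolev inequality for a probability measure $e^{-\phi}dx$ on $\R^n$,
where $\phi$ is $\mathcal C^1$, strictly convex and superlinear. It
covers every $\mathcal C^1$ function $g$ for which $e^{g-\phi}$ is
integrable. The proof consists of one explicit substitution on the real
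line and the bound $1+t\leq e^t$, used once for each coordinate. It needs
neither the Pr\'ekopa-Leindler inequality nor a transport map.

\begin{center}
\textbf{R\'esum\'e}
\end{center}

Nous donnons une preuve courte et autonome de l'in\'egalit\'e de Sobolev
logarithmique modifi\'ee de Gentil pour une probabilit\'e $e^{-\phi}dx$
sur $\R^n$, o\`u $\phi$ est $\mathcal C^1$, strictement convexe et
surlin\'eaire. Elle vaut pour toute fonction $g$ de classe $\mathcal C^1$
telle que $e^{g-\phi}$ soit int\'egrable. Elle repose sur un changement de
variable explicite sur la droite et sur la majoration $1+t\leq e^t$, sans
recours \`a l'in\'egalit\'e de Pr\'ekopa-Leindler ni au transport de
mesure.
\end{abstract}

\section{Introduction}

Fix $s\in(0,1)$. According to the Pr\'ekopa-Leindler inequality, if
nonnegative measurable functions on $\R^n$ satisfy
$u(x)^{1-s}v(y)^s\leq w((1-s)x+sy)$ for all $x$ and $y$, then their
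integrals satisfy
\[
\Big(\int u\,dx\Big)^{1-s}\Big(\int v\,dx\Big)^s\leq\int w\,dx ;
\]
see \cite{Mau} for a survey. Bobkov and Ledoux \cite{BL} showed that
logarithmic Sobolev inequalities appear in the limit $s\to0$.

Gentil \cite{Gen05} took their method further. Let
$d\mu_\phi=e^{-\phi}dx$ be a probability measure whose potential $\phi$ is
$\mathcal C^1$, strictly convex and superlinear. Write
\[
\phi^*(p)=\sup_{y\in\R^n}\{p\cdot y-\phi(y)\},\qquad
\Ent_\nu(e^g)=\int ge^g\,d\nu-\Big(\int e^g\,d\nu\Big)\log\int e^g\,d\nu .
\]
The main theorem of \cite{Gen05} states that, for sufficiently smooth $g$
for which the integrals exist,
\begin{equation}\label{main}
\Ent_{\mu_\phi}(e^g)\leq\int\big\{x\cdot\nabla g-\phi^*(\nabla\phi)
+\phi^*(\nabla\phi-\nabla g)\big\}\,e^g\,d\mu_\phi .
\end{equation}
For the standard Gaussian measure the expression in braces is
$\|\nabla g\|^2/2$, and \eqref{main} is the inequality of Gross
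\cite{Gro}. The following routes to \eqref{main}, or to its Euclidean
form \eqref{eucl} below, are known.
\begin{itemize}
\item \emph{Pr\'ekopa-Leindler.} In \cite{Gen05} a sup-convolution is
expanded as $s\to0$. One has to follow its maximizer, integrate the
remainder, and then pass from compactly supported $g$ to general $g$. The
published version \cite{Gen08} assumes in addition that $\phi$ is
$\mathcal C^2$ and satisfies an integrability condition involving its
Hessian. A recent proof of the Euclidean form along these lines, for
log-concave test functions, is in \cite[Theorem~4.1]{CLR}.

\item \emph{Optimal transport.} The method of \cite{CE}, developed in
\cite{AGK,CGH}, gives a short computation. It rests on the existence of
the Brenier map, on the Monge-Amp\`ere equation for this map, and on an
integration by parts with a nonsmooth vector field.

\item \emph{Monotone transport on a cube.} Klartag \cite[Lemma~2.2]{Kla}
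proves an infinitesimal Pr\'ekopa-Leindler inequality on an interval by
monotone transport. In Section~3 of that paper he passes to the cube by an
induction that builds the Knothe map \cite{Kno}. His aim is a
concentration estimate, but he records the link with $\phi^*$ in
\cite[(33), (34)]{Kla}. This is the work closest to ours.
\end{itemize}

Here we prove \eqref{main} by elementary calculus, under the hypotheses on
$\phi$ made in \cite{Gen05} and for all $\mathcal C^1$ functions $g$ with
$e^g\in L^1(\mu_\phi)$. We write Young's inequality
$p\cdot y\leq\phi(y)+\phi^*(p)$ in a form that survives the integration of
one variable over an interval. Once all $n$ variables are integrated, what
remains is \eqref{main} on a cube.

The ingredients have a history. The statement of our only lemma can be
extracted from Klartag's argument, and integrating one variable at a time
is the classical way to prove the Pr\'ekopa-Leindler inequality. The idea
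of solving a \emph{linear} equation in place of a transport problem belongs
to the Alexandrov-Bakelman-Pucci (ABP) method of Cabr\'e \cite{Cab}.
Brendle \cite{Bre} combined it with $1+t\leq e^t$ to prove a logarithmic
Sobolev inequality on submanifolds. Our contribution is to use this idea
on one coordinate at a time. The linear equation is then solved by a
primitive, and the resulting substitution does not have to be monotone. To
our knowledge this proof is new.

Section~\ref{s:main} contains the whole proof. In Section~\ref{s:rem} we
compare it with the earlier ones and relax the hypotheses.
Section~\ref{s:eucl} derives the Euclidean inequality.

\section{Logarithmic Sobolev inequality}

\subsection{The main theorem}\label{s:main}

\begin{theorem}[Gentil]\label{thm}
Suppose that $\phi:\R^n\to\R$ is $\mathcal C^1$ and strictly convex, that
$\phi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and that
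$\int e^{-\phi}dx=1$. Then \eqref{main} holds for every $\mathcal C^1$
function $g$ with $\int e^g\,d\mu_\phi<\infty$. Both sides are well
defined, with the value $+\infty$ allowed.
\end{theorem}

For $R>0$ we write $Q_R=[-R,R]^n$.

\begin{lemma}\label{lem}
Let $\rho\geq0$ and $m$ be continuous functions on $\R^n$, and let $f>0$
be $\mathcal C^1$. Suppose that
\begin{equation}\label{hyp}
\rho(x+h)\leq f(x)\exp\left(\frac{m(x)+h\cdot\nabla f(x)}{f(x)}\right)
\qquad\text{for all }x,h\in\R^n .
\end{equation}
Then, for every $R>0$,
\begin{equation}\label{concl}
\int_{Q_R}\rho\,dx\leq\Big(\int_{Q_R}f\,dx\Big)
\exp\left(\frac{\int_{Q_R}m\,dx}{\int_{Q_R}f\,dx}\right).
\end{equation}
\end{lemma}

\begin{proof}
Let a bar denote integration of the last variable over $[-R,R]$. The
functions $\bar\rho,\bar m,\bar f$ have the same regularity and sign
properties as $\rho,m,f$. It suffices to show that they satisfy
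\eqref{hyp} on $\R^{n-1}$: after $n$ such steps no variable is left, and
\eqref{hyp} has become \eqref{concl}.

Fix $x,h\in\R^{n-1}$. Put $F(t)=f(x,t)$ and
$M(t)=m(x,t)+h\cdot\nabla_xf(x,t)$, and let
\[
c=\frac{\int_{-R}^RM\,dt}{\int_{-R}^RF\,dt}
 =\frac{\bar m(x)+h\cdot\nabla\bar f(x)}{\bar f(x)},
\qquad
\theta(t)=\frac1{F(t)}\int_{-R}^t\big(cF(s)-M(s)\big)\,ds .
\]
Then $\theta$ is $\mathcal C^1$, $\theta(\pm R)=0$, and
$M+\theta F'=(c-\theta')F$. So \eqref{hyp}, at the point $(x,t)$ and with
the increment $(h,\theta(t))$, reads
\[
\rho\big(x+h,\,t+\theta(t)\big)\leq F(t)\,e^{c-\theta'(t)} .
\]
The map $t\mapsto t+\theta(t)$ fixes $\pm R$. Substituting it, and using
$\rho\geq0$ and $1+\theta'\leq e^{\theta'}$, we obtain
\[
\bar\rho(x+h)
=\int_{-R}^R\rho\big(x+h,\,t+\theta(t)\big)\big(1+\theta'(t)\big)\,dt
\leq e^c\int_{-R}^RF(t)\,dt=\bar f(x)\,e^c .
\]
(The first equality is the chain rule for a primitive of
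$\rho(x+h,\cdot)$ on $\R$, so it requires no monotonicity.) This is
\eqref{hyp} for $\bar\rho,\bar m,\bar f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Since $\phi$ is superlinear, the convex function $\phi^*$ is finite, hence
continuous. Set $p=\nabla\phi-\nabla g$ and
\begin{equation}\label{D}
D(x)=\phi(x)+\phi^*(p(x))-x\cdot p(x)\geq0 .
\end{equation}
By convexity $\phi^*(\nabla\phi)=x\cdot\nabla\phi-\phi$, so $D$ is the
expression in braces in \eqref{main}. Choose
\[
\rho=e^{-\phi},\qquad f=e^{g-\phi},\qquad m=(D-g)f .
\]
As $\nabla f=-pf$, taking logarithms turns \eqref{hyp} into
\[
-\phi(x+h)\leq\phi^*(p(x))-(x+h)\cdot p(x),
\]
which holds by the definition of $\phi^*$. The lemma therefore applies.
With $Z_R=\int_{Q_R}e^g\,d\mu_\phi$, its conclusion can be written
\begin{equation}\label{cube}
\int_{Q_R}ge^g\,d\mu_\phi-Z_R\log\frac{Z_R}{\mu_\phi(Q_R)}
\leq\int_{Q_R}De^g\,d\mu_\phi .
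\end{equation}
Let $R\to\infty$. Then $\mu_\phi(Q_R)\to1$ and
$Z_R\to\int e^g\,d\mu_\phi\in(0,\infty)$. Monotone convergence, applied to
the nonnegative functions $ge^g+1$ and $De^g$, gives \eqref{main}.
\end{proof}

\subsection{Remarks and examples}\label{s:rem}

\begin{remark}[Comparison with earlier proofs]
Where $\rho(y)>0$, condition \eqref{hyp} says that
\[
m(x)\geq f(x)\log\frac{\rho(y)}{f(x)}-(y-x)\cdot\nabla f(x).
\]
The right-hand side is the quantity $S_y\{\rho,f\}(x)$ of \cite{Kla}. The
transport proofs integrate it along a map $y=T(x)$ that sends the
normalized $f$ to the normalized $\rho$. This map must first be
constructed and differentiated, through Brenier's theorem or by inverting
conditional distribution functions.

Our substitution is given by a formula that is linear in $m$ and does not
involve $\rho$. In general it is not a transport map. For instance, take
$n=R=1$, $f=\rho=1$ and $m(t)=3t^2$. The monotone transport is the
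identity, whereas $t+\theta(t)=2t-t^3$ is not monotone and leaves $[-1,1]$.

The equation $(F\theta)'=cF-M$ is the one-dimensional counterpart of the
elliptic equation in \cite{Bre}. In higher dimension one needs the bound
$\det(I+A)\leq e^{\operatorname{tr}A}$, which fails for general symmetric
$A$. The ABP method therefore restricts the map to a contact set, proves
that it is still onto, and applies the area formula. On the line
$1+a\leq e^a$ holds for every real $a$, so these steps disappear, together
with the elliptic theory.

Finally, in contrast with \cite{Gen05,Gen08}, there is no remainder to
estimate and no density argument. This is why no condition on second
derivatives appears.
\end{remark}

The same proof applies to nonconvex potentials and to less regular test
functions.

\begin{corollary}
Let $\phi$ be $\mathcal C^1$ and superlinear, not necessarily convex, with
$\int e^{-\phi}dx=1$. Let $g$ be locally Lipschitz with
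$\int e^g\,d\mu_\phi<\infty$, and define $D$ almost everywhere by
\eqref{D}. Then
\[
\Ent_{\mu_\phi}(e^g)\leq\int De^g\,d\mu_\phi .
\]
In particular, Theorem~\ref{thm} extends to locally Lipschitz $g$.
\end{corollary}

\begin{proof}
Convexity of $\phi$ served only to identify $D$ with the braces in
\eqref{main}. Hence \eqref{cube} holds for all $\mathcal C^1$ functions,
and in particular for the mollifications $g_k$ of $g$. On $Q_R$ the $g_k$
converge uniformly to $g$, while the $\nabla g_k$ are uniformly bounded
and converge almost everywhere to $\nabla g$. Since $\phi^*$ is
continuous, dominated convergence gives \eqref{cube} for $g$. Now let
$R\to\infty$ as before.
\end{proof}

\begin{example}
Translates of $\mu_\phi$ give equality in Theorem~\ref{thm}. Indeed, for
$g(x)=\phi(x)-\phi(x-a)$ we have $\int e^g\,d\mu_\phi=1$ and
\[
(D-g)\,e^{g-\phi}=a\cdot\nabla\big(e^{-\phi}\big)(x-a).
\]
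The function $e^{-\phi}$ is unimodal on every line and is at most
$Ce^{-\|x\|}$. Its partial derivatives are therefore integrable, with
integral zero. So both sides of \eqref{main} equal $\int ge^g\,d\mu_\phi$.
\end{example}

\section{Application to the Euclidean inequality}\label{s:eucl}

The next statement is \cite[Theorem~3.1]{Gen05}, with an explicit class of
test functions; see also \cite{AGK}. When $\phi$ is homogeneous up to an
additive constant, optimizing in $\lambda$ leads to the sharp inequalities
of \cite{DD,Gen03}, as explained in \cite{Gen05}.

\begin{theorem}
Let $\phi$ be as in Theorem~\ref{thm} and let $\lambda>0$. If $g$ is
$\mathcal C^1$ and both $e^g$ and $ge^g$ are Lebesgue integrable, then
\begin{equation}\label{eucl}
\Ent_{dx}(e^g)\leq-n\log(\lambda e)\int e^g\,dx
+\int\phi^*(-\lambda\nabla g)\,e^g\,dx .
\end{equation}
\end{theorem}

\begin{proof}
The potential $\phi(\cdot/\lambda)+n\log\lambda$ satisfies the same
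hypotheses as $\phi$, and its Legendre transform is
$\phi^*(\lambda\,\cdot)-n\log\lambda$. So we may assume $\lambda=1$. Let
\[
Z(R)=\int_{Q_R}e^g\,dx=R^n\int_{Q_1}e^{g(Rx)}\,dx .
\]
Differentiation gives $\int_{Q_R}x\cdot\nabla g\;e^g\,dx=RZ'(R)-nZ(R)$.
Thus \eqref{cube}, written for $g+\phi$ in place of $g$, becomes
\[
\int_{Q_R}ge^g\,dx-Z(R)\log\frac{Z(R)}{\mu_\phi(Q_R)}
\leq\int_{Q_R}\phi^*(-\nabla g)\,e^g\,dx-nZ(R)+RZ'(R).
\]
Since $Z$ is increasing and bounded, $RZ'(R)\to0$ along some sequence
$R\to\infty$. We pass to the limit along this sequence. The integral on
the right tends to the integral over $\R^n$ because $\phi^*\geq-\phi(0)$,
and \eqref{eucl} follows.
\end{proof}

\end{document}
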